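# Persistence B-spline Grids: A Short Proof of the Stability Theorem in Corrected Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from persistence diagrams (PDs) usually begins by turning each diagram into a vector. The *persistence B-spline grid* does so by running a fixed number of steps of the least squares iteration LSPIA on a fixed grid. We give a short proof of its stability in every $p$-Wasserstein distance, $1\le p\le\infty$, for bounded diagrams of equal size matched by bijections. The proof writes the vector as one Lipschitz function of two averages, so its constant does not depend on the number of points. The original theorem needs a correction, because its weights contain a neighbor count that can jump. We prove the original inequality with a uniform constant whenever the matched counts agree. We also prove it for arbitrary perturbations of any diagram with no two points exactly at the counting radius, with a constant that depends on the margin. Counterexamples show that these restrictions cannot simply be dropped.

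## 1. Introduction

Persistent homology (Edelsbrunner et al., 2002) records the topological features of a data set in a *persistence diagram* (PD). A small change in the data moves the diagram only slightly (Cohen-Steiner et al., 2007), and one wants this property to survive the passage from diagrams to vectors. The *persistence B-spline grid* (Anonymous, n.d., hereafter *the source*) assigns an *eminence value* to each point of a PD and fits these values by a spline. The spline coefficients form the vector $\widetilde Z$. The main theorem of the source, its Theorem 4.1, asserts that

$$\|\widetilde Z-\widetilde Z'\|_p\le C_{m,N,\mathscr E}\,W_p(PD,PD'),\qquad 1\le p\le\infty. \tag{$*$}$$

Here $m$ is a scale, $N$ is the number of iterations, and $\mathscr E$ is the eminence function.

**Related Work.** The source reaches $(*)$ through three lemmas. Two bound the changes in the eminence values and in the coordinates. The third shows that the entries of the matrix sending eminence values to $\widetilde Z$ are continuous, piecewise $C^1$ rational functions of all $2k$ coordinates of a $k$-point diagram. Dong et al. (2019) study the same construction with differentiable eminence functions and $p=1$. They follow the same plan, and they also match two lists of equal length. We know of no other proof. Our comparison is with the lemmas stated in the source, whose supplement was not available to us, and with the outline in Section 4 of Dong et al. (2019).

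The tools used here are standard. LSPIA (Deng & Lin, 2014) is gradient descent for least squares, as Wu & Liu (2022) recall, and such descent is commonly analyzed through the empirical covariance matrix (for example, Kuzborskij et al., 2021). Comparing sums of Lipschitz functions along a matching is the method of Reininghaus et al. (2015) and Adams et al. (2017). Margins and averaging over a threshold are familiar ways to handle discontinuous counts; Murris et al. (2026) use a margin for another vectorization. Fanning & Aktas (2026) give several other vectorizations that fail to be Lipschitz.

**Our Contribution.** The step size of LSPIA can be read from the Gram matrix. As a result, the number of points cancels from the iteration, and $\widetilde Z$ is a fixed function of two averages. Stability then follows because sums and products of bounded Lipschitz functions are Lipschitz. The proof

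- does not differentiate the iteration or divide the space of diagrams into pieces,
- obtains every $p$ from a single estimate,
- gives a constant independent of the number of points,
- and uses no lemma of the source and no convergence theorem for LSPIA.

We do not prove $(*)$ without restriction, because in that form it is false. The eminence function counts neighbors within a radius $\varepsilon$, up to a cap $M$, and the vector is discontinuous whenever $M\ge2$ and $0<\varepsilon<1$ (Section 5.1). For diagrams of equal size and a fixed grid, Theorem 4.1 proves $(*)$ with one added term, the fraction of counts that change. It then gives conditions under which this term vanishes or can be absorbed in the constant. Corollary 4.1 shows that no added term is needed for an averaged count, or for the eminence functions of Dong et al. (2019).

## 2. Background

Fix a scale $m>0$, common to all diagrams considered. A PD of size $k\ge1$ is a list of points $u_l=(x_l,y_l)$, $1\le l\le k$, with $0\le x_l\le m$ and $0\le y_l-x_l\le m$. Repeated points and diagonal points are allowed. Primes mark the quantities belonging to a second diagram.

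**Definition 2.1** *For diagrams of the same size $k$ and $1\le p\le\infty$, put*

$$W_p(PD,PD')=\min_{\sigma}\Big\|\big(\|u_l-u'_{\sigma(l)}\|_\infty\big)_{l=1}^k\Big\|_p,$$

*where $\sigma$ ranges over the permutations of $1,\dots,k$. The case $p=\infty$ is the bottleneck distance.*

This is the setting of Section 4 of the source. A matching that uses the diagonal is covered if the diagonal points it uses are included in the lists and fitted with the other points. Section 5.2 shows that they cannot be left out of the fit.

For a matrix, $\|\cdot\|_1$ denotes the sum of the absolute values of its entries. We write $E$ for the identity matrix.

## 3. Method and Algorithm

This section recalls the construction of the source.

### 3.1. Construction of the Data and the Basis

The normalized coordinates of $u_l$ are

$$q_l=(s_l,t_l)=\Big(\frac{x_l}{m},\frac{y_l-x_l}{m}\Big)\in[0,1]^2. \tag{1}$$

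Let $n_\rho(l)$ be the number of indices $j$, including $l$ itself, with $\|q_j-q_l\|_2<\rho$. Given $\varepsilon>0$ and positive integers $L,M$, the eminence values are

$$z_l=\nu_l\min(t_l,L)\in[0,M],\qquad \nu_l=\min(n_\varepsilon(l),M). \tag{2}$$

For $h\ge4$, let $\beta=(B_1,\dots,B_h)^T$ be the vector of cubic B-splines on the knots

$$0,0,0,0,\tfrac1{h-3},\dots,\tfrac{h-4}{h-3},1,1,1,1.$$

(The knot sequence printed in the source is this one with $h+2$ in place of $h$.) Put

$$b(s,t)=\beta(s)\otimes\beta(t)\in\mathbb R^{h^2},\qquad b_l=b(q_l).$$

Section 4 uses only the following textbook properties (de Boor, 2001): *the map $b$ is Lipschitz on $[0,1]^2$, and its entries are nonnegative and sum to one.*

### 3.2. Algorithm and LSPIA

Let $B$ be the matrix with rows $b_l^T$, let $Z=(z_1,\dots,z_k)^T$, and let $C=\|\sum_l b_l\|_\infty$. LSPIA is the iteration

$$v_0=0,\qquad v_{n+1}=v_n+\frac2C\,B^T(Z-Bv_n). \tag{3}$$

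The *persistence vector* is $\widetilde Z=v_N$, where $N\ge1$ is fixed. It is linear in $Z$ and does not depend on the order of the points.

## 4. Stability

Consider the two averages

$$G=\frac1kB^TB=\frac1k\sum_l b_lb_l^T,\qquad f=\frac1kB^TZ=\frac1k\sum_l z_lb_l,$$

and let $c(G)$ be the largest row sum of $G$. The entries of each $b_l$ sum to one, so the vector of row sums of $G$ is $\frac1k\sum_l b_l$. Hence $c(G)=C/k$, the number $k$ cancels from (3), and

$$\widetilde Z=F(G,f):=\sum_{i=0}^{N-1}\Big(E-\frac{2G}{c(G)}\Big)^{i}\,\frac{2f}{c(G)}. \tag{4}$$

For two diagrams of size $k$, write $d_l=\|u_l-u'_l\|_\infty$.

**Lemma 4.1** *For every $M>0$ there is a constant $K_0=K_0(m,h,N,M)$ such that, for every $k$, any two diagrams of size $k$, and arbitrary values $z_l,z'_l\in[-M,M]$,*

$$\|\widetilde Z-\widetilde Z'\|_1\le\frac{K_0}{k}\sum_l\big(d_l+|z_l-z'_l|\big).$$

To treat the values (2), define the *margin* of $PD$ by

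$$\gamma=\frac m6\,\min_{j\ne l}\big|\,\|q_j-q_l\|_2-\varepsilon\,\big|,$$

with $\gamma=\infty$ if $k=1$. The margin is positive unless two normalized points are at distance exactly $\varepsilon$.

**Theorem 4.1 (Stability)** *There is a constant $K=K(m,h,N,M)$ with the following property. Let $1\le p\le\infty$, and let $PD$ and $PD'$ have the same size $k$ and the eminence values (2). Number their points along a matching that attains $W_p=W_p(PD,PD')$, and let $\theta$ be the fraction of indices with $\nu_l\ne\nu'_l$. Then*

$$\|\widetilde Z-\widetilde Z'\|_p\le K\big(k^{-1/p}\,W_p+\theta\big). \tag{5}$$

*In particular:*

1. *If the matched counts agree, then $\|\widetilde Z-\widetilde Z'\|_p\le K\,W_p$. They agree for every pair when $M=1$, and for every $M$ when $W_p<\gamma$.*
2. *If $\gamma>0$, then $\|\widetilde Z-\widetilde Z'\|_p\le K(1+1/\gamma)\,W_p$ for every $PD'$ of size $k$.*

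For the following eminence functions no margin is needed.

**Corollary 4.1** *Let $1\le p\le\infty$, and let $PD$ and $PD'$ be any diagrams of the same size $k$. In each case below, $K$ depends only on $m,h,N$ and the eminence function.*

1. *If $\nu_l$ in (2) is replaced by $\bar\nu_l=\frac1\varepsilon\int_0^\varepsilon\min(n_\rho(l),M)\,d\rho$, then $\|\widetilde Z-\widetilde Z'\|_p\le K\,W_p$.*
2. *The same bound holds if $z_l=\varphi(y_l-x_l)$ with $\varphi$ Lipschitz on $[0,m]$.*
3. *If $z_l=\sum_j(y_j-x_j)\,\psi(u_l-u_j)$ with $\psi$ bounded and Lipschitz, then $\|\widetilde Z-\widetilde Z'\|_p\le K\,k^{1-1/p}\,W_p$.*

Cases 2 and 3 contain the local and global eminence functions of Dong et al. (2019). Those authors use the step $1/C$ in place of $2/C$, and the proofs below apply to that step as well.

*Proof of Lemma 4.1.* Both $(G,f)$ and $(G',f')$ lie in the set

$$\mathcal S=\{(G,f):\ G\text{ has nonnegative entries},\ \|G\|_1=1,\ \|f\|_1\le M\},$$

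which does not depend on $k$. On $\mathcal S$ the function $c$ is $1$-Lipschitz, and $c\ge h^{-2}$ because the $h^2$ row sums add up to one. So $1/c$ is bounded and Lipschitz on $\mathcal S$, as are the entries of $G$ and $f$. Sums and products of bounded Lipschitz functions are again bounded and Lipschitz. By (4), $F$ is therefore Lipschitz on $\mathcal S$, with a constant depending only on $h,N,M$.

Since $\|b_l\|_1=\|b'_l\|_1=1$, changing one factor at a time gives

$$\|G-G'\|_1\le\frac2k\sum_l\|b_l-b'_l\|_1,\qquad \|f-f'\|_1\le\frac1k\sum_l\big(M\|b_l-b'_l\|_1+|z_l-z'_l|\big). \tag{6}$$

Finally, $b$ and the map (1) are Lipschitz, so $\|b_l-b'_l\|_1\le\kappa\,d_l$ for some $\kappa=\kappa(m,h)$. ∎

*Proof of Theorem 4.1.* We have $|z_l-z'_l|\le 2Md_l/m$ if $\nu_l=\nu'_l$, and $|z_l-z'_l|\le M$ otherwise. Also $\|\cdot\|_p\le\|\cdot\|_1$, and $\frac1k\sum_l d_l\le k^{-1/p}W_p$ by Hölder's inequality. So Lemma 4.1 gives (5) with $K=K_0\max(1+2M/m,\,M)$.

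If $M=1$, every capped count equals one and $\theta=0$. In general $\|q_l-q'_l\|_2\le3d_l/m\le 3W_p/m$, so each distance $\|q_j-q_l\|_2$ changes by at most $6W_p/m$. If $W_p<\gamma$, no distance reaches $\varepsilon$, and $\theta=0$. If $W_p\ge\gamma>0$, then $\theta\le1\le W_p/\gamma$. Both parts follow from (5). ∎

*Proof of Corollary 4.1.* For case 1, put $\eta=6W_p/m$. As just shown, distances change by at most $\eta$, so $n'_\rho(l)\le n_{\rho+\eta}(l)$. Capping at $M$ and integrating gives $\bar\nu'_l\le\bar\nu_l+M\eta/\varepsilon$. The same holds with the diagrams exchanged. Thus $|z_l-z'_l|\le M\eta/\varepsilon+2MW_p/m$, and Lemma 4.1 applies.

In case 2 the values are bounded and $|z_l-z'_l|\le2\operatorname{Lip}(\varphi)\,d_l$, so the lemma applies again.

In case 3, take $\operatorname{Lip}(\psi)$ in the maximum norm. The $j$th summand of $z_l$ changes by at most $2d_j\sup|\psi|+m\operatorname{Lip}(\psi)(d_l+d_j)$. Hence

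$$\sum_l\Big|\frac{z_l}k-\frac{z'_l}k\Big|\le\lambda\sum_l d_l,\qquad \lambda=2\sup|\psi|+2m\operatorname{Lip}(\psi).$$

Apply the lemma to the values $z_l/k$ and $z'_l/k$, which are bounded by $m\sup|\psi|$, and multiply by $k$. This gives

$$\|\widetilde Z-\widetilde Z'\|_1\le K_0(1+\lambda)\sum_l d_l\le K_0(1+\lambda)\,k^{1-1/p}\,W_p.\qquad∎$$

**Remark.** The source's argument starts from a bound $\|Z-Z'\|_p\le\lambda W_p$, its Lemma 4.1, which fails when a count jumps. For any pair that does satisfy this bound, our Lemma 4.1 gives $(*)$ at once, with constant $K_0(1+\lambda)$.

## 5. Examples

These examples explain the restrictions in Theorem 4.1 and are not part of its proof. All their points have $y\le m$, as the source requires.

### 5.1. The Neighbor Count

Let $M\ge2$ and $0<\varepsilon<1$, with $m,h,N,L$ arbitrary. Near zero, $B_1(s)=(1-(h-3)s)^3$. So we may choose $s>0$ with $2s+\varepsilon<1$ and $\frac12<B_1(s)<1$. For small $|\eta|$, let $PD_\eta$ have the normalized points

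$$q_1=(s,s),\qquad q_2=(s,\ s+\varepsilon+\eta).$$

Let $V_\eta$ be the vector computed with both counts set to one. It is continuous in $\eta$ by Lemma 4.1. The true counts are $1$ for $\eta\ge0$ and $2$ for $\eta<0$. The persistence vector is therefore $V_\eta$ for $\eta\ge0$ and $2V_\eta$ for $\eta<0$, and it jumps provided $V_0\ne0$.

To check this, take $\eta=0$ and put $w=\beta(t_1)+\beta(t_2)$. The nonzero entries of $\beta(s)$ are not all equal, so $\|\beta(s)\|_2^2<\|\beta(s)\|_\infty$. The nonnegative matrix $BB^T$ thus has row sums

$$b_l^T(b_1+b_2)=\|\beta(s)\|_2^2\;\beta(t_l)^Tw<\|\beta(s)\|_\infty\|w\|_\infty=C.$$

Hence the eigenvalues of $B^TB$ lie in $[0,C)$, and those of the symmetric matrix $A=E-\frac2CB^TB$ lie in $(-1,1]$. It follows that $\sum_{i<N}A^i$ is positive definite. The entries of $B^TZ$ sum to $z_1+z_2>0$, so $V_0=\frac2C\sum_{i<N}A^iB^TZ\ne0$.

Since $W_p(PD_0,PD_\eta)\le m|\eta|$, no finite constant makes $(*)$ hold at $PD_0$, for any $p$.

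The same family shows that the order $1/\gamma$ in Theorem 4.1 cannot be improved. For $\eta>0$, the diagram $PD_\eta$ has margin $\gamma=m\eta/6$, and $W_p(PD_\eta,PD_{-\eta})\le12\gamma$. As $\eta\to0$, the distance between their vectors tends to $\|V_0\|_p>0$.

### 5.2. The Diagonal and the Grid Size

Take $M=1$. The vectors $b(0,1)$ and $b(0,0)$ are distinct coordinate vectors. We follow the coordinate $v$ of the iterates along $b(0,1)$.

For $PD=\{(0,m)\}$ we have $C=1$, and (3) acts by $v\mapsto2-v$. The final value is $2$ for odd $N$ and $0$ for even $N$. Now let $PD_\eta=\{(0,m),(0,\eta),(0,\eta)\}$. At $\eta=0$ we have $C=2$, and (3) acts by $v\mapsto1$. By Lemma 4.1, the final value for $PD_\eta$ tends to $1$ as $\eta\downarrow0$. Yet if the two extra points may be matched to the diagonal, the distance from $PD$ to $PD_\eta$ is at most $\eta$. So $(*)$ fails if diagonal points used by the matching are omitted from the fit.

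Finally, let $N$ be odd and move the single point of $PD$ from $q=(0,1)$ to $q'=(0,1-\frac1{h-3})$. Then $W_p=m/(h-3)$. Since $B_h(t')=0$, the final value of $v$ drops from $2$ to $0$. Any valid constant is thus at least $2(h-3)/m$. The dependence on $h$, which the source leaves implicit, is necessary.

## 6. Conclusion

For a fixed grid and a fixed number of iterations, the persistence vector is a Lipschitz function of two averages. On diagrams of equal size, this gives stability for all $p$ at once, apart from the jumps of the neighbor count. Those jumps make the unrestricted statement false. Their effect is bounded by a multiple of the fraction of counts that change, and averaging the count over the radius removes them. The supplement gives an explicit value of the constant.

## References

Adams, H., et al. Persistence images: A stable vector representation of persistent homology. *Journal of Machine Learning Research*, 18(1):218–252, 2017.

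Anonymous. Persistence B-spline grids: A stable vector representation of persistence diagrams based on LSPIA. Manuscript submitted to ICML, n.d.

Cohen-Steiner, D., Edelsbrunner, H., and Harer, J. Stability of persistence diagrams. *Discrete & Computational Geometry*, 37(1):103–120, 2007.

de Boor, C. *A Practical Guide to Splines*. Revised edition, Springer, 2001.

Deng, C. and Lin, H. Progressive and iterative approximation for least squares B-spline curve and surface fitting. *Computer-Aided Design*, 47:32–44, 2014.

Dong, Z., Lin, H., and Zhou, C. Persistence B-spline grids: Stable vector representation of persistence diagrams based on data fitting. arXiv:1909.08417, 2019. Journal version with B. Zhang and G. Li, *Machine Learning*, 2024, doi:10.1007/s10994-023-06492-w.

Edelsbrunner, H., Letscher, D., and Zomorodian, A. Topological persistence and simplification. *Discrete & Computational Geometry*, 28:511–533, 2002.

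Fanning, C. and Aktas, M. E. On the spectral synthesis of Lipschitz vectorizations of persistence diagrams. arXiv:2607.16957, 2026.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.

Kuzborskij, I., Szepesvári, C., Rivasplata, O., Rannen-Triki, A., and Pascanu, R. On the role of optimization in double descent: A least squares study. arXiv:2107.12685, 2021.

Murris, J., Stolz, B., and Borgwardt, K. From persistence to survival: Hypothesis testing, effect sizes and vectorisation for topological features. arXiv:2606.11911, 2026.

Reininghaus, J., Huber, S., Bauer, U., and Kwitt, R. A stable multi-scale kernel for topological machine learning. In *IEEE Conference on Computer Vision and Pattern Recognition*, pp. 4741–4748, 2015.

Wu, N.-C. and Liu, C. Randomized progressive iterative approximation for B-spline curve and surface fittings. arXiv:2212.06398, 2022.

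## Supplement: An Explicit Constant

Nothing above depends on this supplement. We show that Lemma 4.1 holds with

$$K_0=\max\big(2Nh^3,\ 108\,MN^2h^5/m\big).$$

The argument uses the nonexpansiveness of a gradient step, as in Hardt et al. (2016).

Write $c=c(G)$, $H=G/c$ and $g=f/c$, and put

$$a=\frac1k\sum_l\|b_l-b'_l\|_1,\qquad e=\frac1k\sum_l|z_l-z'_l|.$$

By convexity, $(b_l^Tv)^2\le\sum_j(b_l)_jv_j^2$ for every vector $v$, so $0\le v^TGv\le c\|v\|_2^2$. Thus $H$ and $E-2H$ have Euclidean operator norm at most one. Each entry of $f$ is at most $Mc$ in absolute value, so $\|g\|_2\le Mh$ and $\|v_n\|_2\le2nMh$. The same bounds hold for the second diagram.

We have $|c-c'|\le a$, together with the identities

$$c(H-H')=G-G'-(c-c')H',\qquad c(g-g')=f-f'-(c-c')g'.$$

By (6) and $c\ge h^{-2}$, these give $\|H-H'\|_{\rm op}\le3h^2a$ and $\|g-g'\|_2\le h^2(e+2Mha)$. Subtracting the two iterations yields

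$$v_{n+1}-v'_{n+1}=(E-2H)(v_n-v'_n)+2(g-g')-2(H-H')v'_n.$$

Taking norms and summing over $n<N$, we obtain

$$\|v_N-v'_N\|_2\le2Nh^2(e+2Mha)+6N(N-1)Mh^3a\le2Nh^2e+6N^2Mh^3a. \tag{7}$$

It remains to bound $a$. The derivative formula for B-splines (de Boor, 2001) is

$$\frac{dB_i}{ds}=\frac{3Q_i}{\xi_{i+3}-\xi_i}-\frac{3Q_{i+1}}{\xi_{i+4}-\xi_{i+1}},$$

where the $\xi_i$ are the knots, the quadratic B-splines $Q_i$ are nonnegative with sum one, and terms with zero denominator are omitted. Every remaining denominator is at least $1/(h-3)$, so $\|d\beta/ds\|_1\le6h$. Hence

$$\|b_l-b'_l\|_1\le6h\big(|s_l-s'_l|+|t_l-t'_l|\big)\le18h\,d_l/m.$$

Substituting in (7) and using $\|\cdot\|_1\le h\|\cdot\|_2$ on $\mathbb R^{h^2}$ gives the stated constant. ∎
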